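# The minimax and asymptotically optimal exploration functions for stochastic bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kl-UCB⁺⁺ algorithm is an index policy run with one particular exploration function $g$. We determine the worst-case regret of this policy, up to constant factors, for every nonincreasing $g$, every number of arms $K$ and every horizon $T$, in a class of exponential families containing the Gaussian, Bernoulli and Poisson laws. In this class, $g(n)=G(T/(Kn))$ is minimax optimal if and only if $\frac12\log x-O(1)\le G(x)\le O(x)$. We also give necessary and sufficient conditions for asymptotic optimality, which for functions of this form implies minimax optimality in every exponential family. Finally, no exploration function is both minimax optimal and sub-UCB.

## 1. Introduction

An optimistic bandit strategy is tuned by an exploration function: an arm observed $n$ times receives an upper confidence bound at level $e^{-g(n)}$. Two criteria guide the choice of $g$.

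The first is *asymptotic optimality*, that is, matching the lower bound of Lai and Robbins (1985) in every fixed model. It is attained by the kl-UCB algorithm of Cappé et al. (2013). Under restrictions on the parameter set, Lai (1987) had obtained it for functions close to $\log(T/n)$; see also Honda (2019).

The second is *minimax optimality*, that is, a worst-case regret of order $\sqrt{KT}$. The MOSS algorithm of Audibert and Bubeck (2009) reaches it with a multiple of $\log_+x$, where $x=T/(Kn)$. Ménard and Garivier (2017) obtained both properties, in exponential families with bounded variance, with the kl-UCB⁺⁺ function $\log_+\big(x(1+\log_+^2x)\big)$. For bounded rewards, Garivier et al. (2022) reduced it to $\log_+x$. Other strategies with both properties are due to Lattimore (2018) and Jin et al. (2022); Qin et al. (2025) give a recent comparison.

These works exhibit functions that succeed. To our knowledge, the set of all such functions has not been described, and the known negative results concern particular choices. Too small a multiple of $\log t$ leads to polynomial regret (Audibert et al., 2009; Salomon et al., 2013). The function $\log(T/n)$ loses a factor $\sqrt{\log K}$ in the worst case (Garivier et al., 2016), and two-armed UCB loses a factor $\sqrt{\log T}$ (Kalvit and Zeevi, 2021).

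**Contributions.** We keep the algorithm of Ménard and Garivier and ask which exploration functions give it each property. Our main result is a formula for its worst-case regret as a function of $g$. The minimax optimal functions form a window. Its lower edge is $\frac12\log x$, half of the smallest function listed above, and this edge is included. Its upper edge is $x$, which gives a bonus of order $\sqrt{T/K}/n$. Up to a logarithmic factor, this is the bonus that Simchi-Levi et al. (2022) use to obtain light regret tails.

The usual analysis cannot reach the lower edge. It integrates the probability that the index of the best arm ever falls $u$ below its mean, and at the edge this probability decays only like $1/u$. We use the second-best arm as a fallback: a large loss requires two independent arms to be underestimated, and the product of the two tails is integrable.

We then characterize asymptotic optimality, which turns out to depend on the lower tail of the family. Lastly, Lattimore (2018) showed that MOSS can be much worse than UCB on easy instances. We prove that every minimax optimal exploration function has this defect.

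Section 2 fixes the notation and Section 3 states the results. Sections 4 to 6 contain the proofs, and Section 7 lists what remains open. Two boundary-crossing lemmas are proved in Appendix A.

## 2. Notation and Setting

**Exponential families.** Let $\rho$ be a measure on $\mathbb R$, not concentrated at one point, and let $b(\theta)=\log\int e^{\theta x}\,d\rho(x)$. We assume that $\{b<\infty\}$ is open and nonempty. No bound on the variance is required. The means of the laws $e^{\theta x-b(\theta)}d\rho(x)$ fill the interior $I$ of the convex hull of the support of $\rho$. We write $\theta(\mu)$ for the parameter of the law with mean $\mu$, $\mathbb P_\mu$ for the law of an i.i.d. sample from it, and $\hat\mu_n$ for the mean of the first $n$ observations.

The family has an *isolated minimum* if the support of $\rho$ has a smallest point and this point is isolated. The Bernoulli, binomial, Poisson and negative binomial families are examples.

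For $x\in\bar I$ and $v\in I$, let
$$\mathrm{kl}(x,v)=\sup_\theta\{\theta x-b(\theta)\}-\theta(v)x+b(\theta(v)),\qquad \mathrm{kl}_+(x,v)=\mathrm{kl}(x,v)\,\mathbb 1_{\{x<v\}}.$$
For $x\in I$, $\mathrm{kl}(x,v)$ is the Kullback–Leibler divergence, and it increases from $0$ to $\infty$ as $v$ goes from $x$ to $\sup I$. Direct computation gives
$$\mathrm{kl}(x,v)=\mathrm{kl}(x,\mu)+\mathrm{kl}(\mu,v)+(\mu-x)\big(\theta(v)-\theta(\mu)\big), \tag{1}$$
and hence, for $\mu<v$,
$$\mathrm{kl}_+(x,v)\le\mathrm{kl}_+(x,\mu)+\mathrm{kl}(\mu,v)+(\mu-x)_+\big(\theta(v)-\theta(\mu)\big). \tag{2}$$
The likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_v$ after $n$ observations is
$$e^{n\,\mathrm{kl}(\hat\mu_n,v)-n\,\mathrm{kl}(\hat\mu_n,\mu)}=e^{-n(v-\hat\mu_n)(\theta(\mu)-\theta(v))-n\,\mathrm{kl}(v,\mu)}. \tag{3}$$
We use the maximal form of Chernoff's inequality (Ménard and Garivier, 2017, Appendix A),
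$$\mathbb P_\mu\big(\exists n\ge m:\ \mathrm{kl}_+(\hat\mu_n,\mu)>\gamma\big)\le e^{-m\gamma}, \tag{4}$$
and its counterpart for upper deviations.

Fix an interval $J=[\mu^-,\mu^+]\subset I$ with $\mu^-<\mu^+$, and $r>0$ such that $J'=[\mu^--r,\mu^++r]\subset I$. The letters $c,C$ denote positive constants that depend only on $\rho$ and $J$ and may change from line to line. The sign $\asymp$ means equality up to such constants. By compactness,
$$\mathrm{kl}(x,v)\asymp(x-v)^2\quad\text{and}\quad|\theta(x)-\theta(v)|\asymp|x-v|\qquad\text{for }x,v\in J'. \tag{5}$$

**Regret.** There are $K\ge2$ arms from the family, with means $\mu_a$ and gaps $\Delta_a=\mu^\star-\mu_a$, where $\mu^\star=\max_a\mu_a$. The horizon is $T\ge K$, and we set $H=T/K$. With $N_a(t)$ the number of draws of arm $a$ in the first $t$ rounds, the regret is $R_T=\sum_a\Delta_a\mathbb E[N_a(T)]$. Its supremum over all models with means in $J$ is denoted by $\mathcal R$. A strategy, which may depend on $K$ and $T$, is called:

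- *minimax optimal* if $\mathcal R/\sqrt{KT}$ is bounded over all $2\le K\le T$;
- *asymptotically optimal*, for a given $K$, if $\limsup_T\mathbb E[N_a(T)]/\log T\le1/\mathrm{kl}(\mu_a,\mu^\star)$ for every model with means in $I$ and every suboptimal arm $a$;
- *sub-UCB* (Lattimore, 2018) if $R_T=O\big(\sum_{a:\Delta_a>0}(\Delta_a+\log(T)/\Delta_a)\big)$, uniformly over $K$, $T$ and the models with means in $J$.

## 3. The Index Policy and its Exploration Function

Let $\hat\mu_{a,n}$ be the mean of the first $n$ rewards of arm $a$.

> **Parameters:** the horizon $T$ and a function $g:\{1,2,\dots\}\to[0,\infty)$, which may depend on $K$ and $T$.
>
> **Initialization:** draw every arm once.
>
> **At each later round,** draw an arm with the largest current index, breaking ties by the smallest label. The index of arm $a$ after $n$ draws is
> $$U_{a,n}=\sup\big\{v\in I:\ n\,\mathrm{kl}_+(\hat\mu_{a,n},v)\le g(n)\big\},\qquad\sup\emptyset=\inf I.$$

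The following two quantities measure the cost of exploring too little and too much:
$$A(g)=T\max_{1\le n\le H}\frac{e^{-g(n)}}{\sqrt{n+g(n)}},\qquad B(g)=K\max_{1\le n\le H}\sqrt{n\min\big(n,g(n)\big)}.$$

**Theorem 1 (Worst-case regret).** *Let $2\le K\le T$ and let $g$ be nonincreasing. If the family is Gaussian or has an isolated minimum, then*
$$\mathcal R\ \asymp\ \sqrt{KT}+A(g)+B(g). \tag{6}$$
*In an arbitrary family the lower bound in (6) still holds. The upper bound holds after adding $Te^{-g(n_1)}$ to the right-hand side, where $n_1=\lceil C\log(eH)\rceil$.*

The constants do not depend on $g$, $K$ or $T$. The values of $g$ beyond $T/K$ play no role, so the bonus need not vanish there. Here are some instances of (6) for $H\ge2$, with constants that may depend on $\alpha$.

| $g(n)$ | Order of the worst-case regret |
|---|---|
| a constant $\gamma\in[1,H]$ | $\sqrt{KT\gamma}+Te^{-\gamma}/\sqrt\gamma$ |
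| $\alpha\log_+(H/n)$, $0<\alpha<1/2$ | $\sqrt{KT}\,(H/\log H)^{1/2-\alpha}$ |
| $\alpha\log_+(H/n)$, $\alpha\ge1/2$ | $\sqrt{KT}$ |
| $(H/n)^\alpha$, $0<\alpha\le1$ | $\sqrt{KT}$ |
| $(H/n)^\alpha$, $\alpha>1$ | $KH^{\alpha/(1+\alpha)}$ |

For the second criterion, fix $K$ and write $g_T$ for the function used with horizon $T$. Consider the following conditions as $T\to\infty$:
$$g_T(\lceil s\log T\rceil)\sim\log T\quad\text{for every }s>0, \tag{L}$$
$$\sup_{n\ge1}\ n^{-1/2}\Big(\sqrt{\log T}-\sqrt{g_T(n)}\Big)_+\to0, \tag{G}$$
$$\sum_{n\ge1}e^{-g_T(n)-\varepsilon n}=o\Big(\frac{\log T}T\Big)\quad\text{for every }\varepsilon>0. \tag{S}$$

**Theorem 2 (Asymptotic optimality).** *Let each $g_T$ be nonincreasing. In every family, (L) is necessary for asymptotic optimality, and (L) with (S) is sufficient. Asymptotic optimality is equivalent to:*

1. *(L) alone, if $\rho$ has an atom at the minimum of its support;*
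2. *(L) and (G), for Gaussian rewards;*
3. *(L) and (S), for exponentially distributed rewards.*

Thus (L) and (S) describe exactly the functions that are asymptotically optimal in all families at once. For functions scaled like those of MOSS and kl-UCB⁺⁺, the two theorems combine as follows.

**Corollary 3.** *Let $g(n)=G(T/(Kn))$ for a fixed nondecreasing $G:(0,\infty)\to[0,\infty)$.*

1. *If the family is Gaussian or has an isolated minimum, the policy is minimax optimal if and only if*
$$\tfrac12\log x-O(1)\le G(x)\le O(x)\qquad\text{on }[1,\infty). \tag{7}$$
2. *In every family, (7) is necessary. It becomes sufficient when $\frac12\log\log(ex)$ is added to its left-hand side.*
3. *Condition (L) is equivalent to $G(x)\sim\log x$. Consequently, in every family, asymptotic optimality implies minimax optimality.*

For Bernoulli or Poisson rewards, the policy therefore has both properties exactly when $G(x)\sim\log x$. If $G(x)=\log x+\xi\log\log x+O(1)$, then (S) holds exactly when $\xi>-1$. This is the threshold for having both properties in all families; kl-UCB⁺⁺ corresponds to $\xi=2$.

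The last result shows that a third property cannot be added.

**Theorem 4 (Incompatibility with sub-UCB).** *Let $M\ge1$ and $T\ge CM^2K$. Let $g$, monotone or not, satisfy $\mathcal R\le M\sqrt{KT}$. Then there is a model with means in $J$, with one optimal arm, one gap $8M\sqrt{K/T}$ and $K-2$ gaps $\mu^+-\mu^-$, on which*
$$R_T\ge e^{-CM^2}\sqrt{KT}.$$
*In particular, every sub-UCB choice of $g$ has $\mathcal R\ge c\sqrt{KT\log K}$ when $T=K^3$ and $K$ is large. This order is attained: $g(n)=2\log_+(T/n)$ is sub-UCB and has $\mathcal R\le C\sqrt{KT\log K}$.*

## 4. Proof of Theorem 1

For $v\in I$, the inequality $U_{a,n}<v$ is equivalent to $n\,\mathrm{kl}_+(\hat\mu_{a,n},v)>g(n)$. We say that arm $a$ *dips below $v$* if this happens for some $n\ge1$. We write $p(\mu,v)$ for the probability that an arm with mean $\mu$ does so. A dip requires $\hat\mu_{a,n}<v$, so (4) gives
$$p(\mu,v)\le e^{-\mathrm{kl}(v,\mu)}\qquad(v<\mu). \tag{8}$$
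We repeatedly use the following property of the policy.

(⋆) *If $U_{a,n}<v$ and arm $a$ is drawn an $(n+1)$-th time, then all current indices are below $v$ at that moment.*

Define $\ell\in[0,\frac12\log H]$ by $e^{-\ell}=\max\big(A(g)/T,H^{-1/2}\big)$. Then $e^{-g(n)}\le e^{-\ell}\sqrt{n+g(n)}$ for all $n\ge1$, and Lemma 5 of the appendix gives
$$p(\mu,v)\le\frac{\Lambda}{\mu-v}\qquad\text{for all }v<\mu\text{ in }J. \tag{9}$$
Here $\Lambda=Ce^{-\ell}$ if the family is Gaussian or has an isolated minimum, and $\Lambda=C(e^{-\ell}+e^{-g(n_1)})$ in general.

**Decomposition of the regret.** Number the arms so that $\mu_1\ge\dots\ge\mu_K$; the tie-breaking rule plays no role here. Let $v_a=\mu^\star-\Delta_a/2$. The initialization costs at most $CK\le C\sqrt{KT}$. Every later draw of a suboptimal arm $a$, made after $n$ draws of this arm, is of one of three types:

1. $U_{a,n}<v_a$;
2. $U_{a,n}\ge v_a$ and $\hat\mu_{a,n}>\mu_a+\Delta_a/4$;
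3. $U_{a,n}\ge v_a$ and $\hat\mu_{a,n}\le\mu_a+\Delta_a/4$.

Steps 1 and 2 bound their costs. Steps 3 to 5 prove the lower bound.

**Step 1: Draws of the first type.** Let $D$ be the largest gap $\Delta_a$ such that arms 1 and 2 both dip below $v_a$, with $D=0$ if there is none. By (⋆), these draws cost at most $TD$.

Let $0<x<\Delta_K$. If $D>x$, then both arms dip below $\mu^\star-\max(x,\Delta_2)/2$, which lies in $J$. For $x\le4\Delta_2$, applying (9) to arm 1 gives $\mathbb P(D>x)\le2\Lambda/\Delta_2$. For $x>4\Delta_2$, this level is at least $x/4$ below $\mu_2$, and independence gives $\mathbb P(D>x)\le8\Lambda^2/x^2$. Hence
$$\mathbb E[D]\le8\Lambda+\int_0^\infty\min\Big(1,\frac{8\Lambda^2}{x^2}\Big)dx\le14\Lambda.$$

**Step 2: Draws of the other two types.** By Chernoff's inequality and (5), arm $a$ has on average at most $\sum_{n\ge1}e^{-cn\Delta_a^2}\le C/\Delta_a^2$ draws of the second type. The arms with $\Delta_a\le\sqrt{K/T}$ cost at most $\sqrt{KT}$ altogether. The second type therefore costs at most $C\sqrt{KT}$.

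A draw of the third type requires $n\,\mathrm{kl}(\mu_a+\Delta_a/4,v_a)\le g(n)$. Thus $\Delta_a\le C\beta(n)$, where $\beta(n)=\sqrt{\min(1,g(n)/n)}$. This function is nonincreasing, and $B(g)=K\max_{n\le H}n\beta(n)$.

Suppose that arm $a$ has $k_a\ge1$ such draws. One of them has $n\ge k_a$. With $k=\min(k_a,\lfloor H\rfloor)$ we get $\Delta_a\le C\beta(k)\le CB(g)/(Kk)$, and so
$$\Delta_ak_a\le\frac{CB(g)}K\Big(1+\frac{k_a}{\lfloor H\rfloor}\Big).$$
Since $\sum_ak_a\le T\le2K\lfloor H\rfloor$, the third type costs at most $CB(g)$.

**Step 3: Lower bound by $\sqrt{KT}$.** This is the argument of Auer et al. (2002). When all means equal $\mu^-$, some arm has $\mathbb E[N_a(T)]\le H$. Raise its mean by $\Delta=c/\sqrt H$, with $c$ so small that the new mean is in $J$ and $H\,\mathrm{kl}(\mu^-,\mu^-+\Delta)\le1/8$. By Pinsker's inequality, $\mathbb E[N_a(T)]\le H+T/4\le3T/4$ in the new model. Its regret is at least $\Delta T/4$.

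**Step 4: Lower bound by $A(g)$.** We may assume that $A(g)\ge\sqrt{KT}$, so that $e^{-\ell}=A(g)/T$. Let $n$ attain the maximum defining $A(g)$. With $C_1$ the constant of Lemma 6, set
$$\gamma=1+g(n),\qquad m=\lceil C_1(n+\gamma)\rceil,\qquad u=\min\Big(\frac{\mu^+-\mu^-}2,\frac\kappa{\sqrt{m\gamma}}\Big),$$
where the constant $\kappa$ is chosen below. Then $A(g)\asymp Te^{-\gamma}/\sqrt m$. If $m>T/4$, then $A(g)\le C\sqrt T$ and Step 3 suffices. We thus assume that $m\le T/4$.

Let $v=\mu^-$. Give arm 1 the mean $v+2u$ and all other arms the mean $v+u$.

With probability at least $c$, arm 2 never dips below $v$. If $u=(\mu^+-\mu^-)/2$, this follows from (8). Otherwise, since $e^{-\ell}\le C/\sqrt{m\gamma}$, Lemma 5(b) gives $p(v+u,v)\le C/\kappa+1/4$. We fix $\kappa$ so that this is at most $1/2$.

For $k\ge m$ we have $g(k)<\gamma$. By Lemma 6, with probability at least $c\sqrt\gamma e^{-\gamma}$ there is $k\le2m$ such that $U_{1,k}<v$. When these two independent events occur, (⋆) gives $N_1(T)\le2m\le T/2$. As $u\ge c/\sqrt{m\gamma}$,
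$$R_T\ge c\,uT\sqrt\gamma\,e^{-\gamma}\ge c\,Te^{-\gamma}/\sqrt m\ge cA(g).$$

**Step 5: Lower bound by $B(g)$.** Let $n\le H$ now attain the maximum defining $B(g)$. Put $\gamma=g(n)$ and $q=\min(n,\gamma)$, so that $B(g)=K\sqrt{nq}\le\sqrt{qKT}$. By Steps 3 and 4, we may assume that $q$ exceeds a large constant and that $A(g)\le B(g)$.

Let $\mu=\mu^-$. Choose $v>\mu$ in $I$ with $d:=\mathrm{kl}(\mu,v)=4\gamma/n$, and put $\lambda=\theta(v)-\theta(\mu)$ and $w=d/\lambda$. As a function of $\lambda$, the divergence $d$ is convex, vanishes at $0$ and has derivative $v-\mu$. Hence $w\le v-\mu$, and $w$ increases with $\lambda$. Together with (5), this gives $w\ge c\min(1,\sqrt d)\ge c\sqrt{q/n}$.

Give arm 1 the mean $\mu+\Delta$, where $\Delta=\min(w/4,\mu^+-\mu^-)\ge c\sqrt{q/n}$. Give the other arms the mean $\mu$.

By Chebyshev's inequality, the event $E_1=\{\hat\mu_{1,n}\le\mu+w/2\}$ fails with probability at most $C/q$. On $E_1$, identity (1) gives $\mathrm{kl}_+(\hat\mu_{1,n},v)\ge d/2>\gamma/n$, so $U_{1,n}<v$.

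For $a\ge2$, let $E_a$ be the event that, for all $k\le n/16$,
$$k(\mu-\hat\mu_{a,k})\le nw/16\qquad\text{and}\qquad k\,\mathrm{kl}_+(\hat\mu_{a,k},\mu)\le g(k)/2.$$
On $E_a$, inequality (2) gives $k\,\mathrm{kl}_+(\hat\mu_{a,k},v)\le g(k)/2+\gamma/4+\gamma/4\le g(k)$. Thus $U_{a,k}\ge v$ for all $k\le n/16$.

By Kolmogorov's inequality, the first condition fails with probability at most $C/q$. For the second, consider the blocks $m/2<k\le m$ with $m=2^j\le n$ and $j\ge0$. By (4), it fails on such a block with probability at most $e^{-g(m)/4}$. Since $m+g(m)\le me^{g(m)}$ and $A(g)\le B(g)\le K\sqrt{n\gamma}$,
$$e^{-3g(m)/2}\le\sqrt m\,A(g)/T\le\sqrt{\gamma m/n}.$$
Using also $g(m)\ge\gamma$, we obtain
$$\sum_me^{-g(m)/4}\le e^{-\gamma/8}\sum_m(\gamma m/n)^{1/24}\le C\gamma^{1/24}e^{-\gamma/8}.$$
For $q$ large enough, it follows that $\mathbb P(E_1\cap E_a)\ge1/2$.

Suppose that $E_1$ holds. If $N_1(T)\le n$, there are at least $T-n\ge(K-1)n$ suboptimal draws. Otherwise, by (⋆), every arm $a\ge2$ for which $E_a$ holds is drawn more than $n/16$ times. Therefore $R_T\ge\Delta(K-1)n/32\ge cB(g)$.

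**Conclusion of the proof.** Steps 1 and 2 give $\mathcal R\le C\big(\sqrt{KT}+B(g)+T\Lambda\big)$, and $Te^{-\ell}\le A(g)+\sqrt{KT}$. Steps 3 to 5 give the lower bound in every family. ∎

## 5. Proofs of Theorem 2 and Corollary 3

Write $L=\log T$, and $p_T$ for the dip probability associated with $g_T$. In this section, constants may depend on the model. We first show that, in every family, asymptotic optimality is equivalent to (L) together with
$$p_T(\mu,v)=o(L/T)\qquad\text{for all }v<\mu\text{ in }I. \tag{N}$$

**Step 1: Sufficiency of (L) and (N).** Let $\mu_a<x<v<\mu^\star$ and $s>1/\mathrm{kl}(x,v)$. By (L) and monotonicity, for large $T$ we have $n\,\mathrm{kl}(x,v)>g_T(n)$ for all $n\ge sL$. For these $n$, the inequality $U_{a,n}\ge v$ forces $\hat\mu_{a,n}>x$. By (⋆),
$$\mathbb E[N_a(T)]\le1+Tp_T(\mu^\star,v)+sL+\sum_{n\ge1}e^{-n\,\mathrm{kl}(x,\mu_a)}=sL+o(L).$$
The number $s$ can be taken arbitrarily close to $1/\mathrm{kl}(\mu_a,\mu^\star)$.

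**Step 2: Necessity of (N).** Assume asymptotic optimality. We recall the argument of Lai and Robbins (1985), which also applies to strategies that depend on $T$.

Let $s<1/\mathrm{kl}(\mu_a,\mu^\star)$, and choose $\mu'>\mu^\star$ and $\varepsilon>0$ with $s\,\mathrm{kl}(\mu_a,\mu')<1-\varepsilon$. If $\mu_a$ is replaced by $\mu'$, Markov's inequality shows that $\{N_a(T)\le sL\}$ has probability $O(L/T)$. In the original model, with probability tending to one, the log-likelihood ratio of the first $k$ rewards of arm $a$ stays below $(1-\varepsilon)L$ for all $k\le sL$. Hence
$$\mathbb P(N_a(T)\le sL)\le o(1)+T^{1-\varepsilon}O(L/T)\to0.$$
Combined with the upper bound on $\mathbb E[N_a(T)]$, this yields
$$\mathbb E\Big|\frac{N_a(T)}L-\frac1{\mathrm{kl}(\mu_a,\mu^\star)}\Big|\to0. \tag{10}$$

Now give arm 1 the mean $\mu$ and the other arms the mean $(\mu+v)/2$. By (10) and Markov's inequality, $\mathbb P(N_1(T)\le T/2)=o(L/T)$. By (⋆), (8) and independence, this probability is at least $c\,\mathbb P(\exists n\le T/2:U_{1,n}<v)$. By (4), a dip at some $n>T/2$ has probability at most $e^{-cT}$. This proves (N).

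**Step 3: Necessity of (L).** Here arm 1 has mean $\mu_1$ and all other arms have mean $\mu_2<\mu_1$. Fix $s>0$ and put $\Gamma_T=g_T(\lceil sL\rceil)$.

Suppose that $\Gamma_T\le(1-\varepsilon)L$ along a subsequence. Choose $\mu_2<v<\mu_1$ with
$$1-\varepsilon<s\,\mathrm{kl}(\mu_2,v)<s\,\mathrm{kl}(\mu_2,\mu_1)<1.$$
With probability tending to one, $U_{2,\lceil sL\rceil}<v$ by the law of large numbers, and arm 1 does not dip below $v$ by (N). Then $N_2(T)\le\lceil sL\rceil$, contradicting (10).

Suppose instead that $\Gamma_T\ge(1+\varepsilon)^3L$ along a subsequence. Choose $\mu_2<\mu_1<v$ with $s\,\mathrm{kl}(\mu_2,\mu_1)=1+\varepsilon$ and $s\,\mathrm{kl}(\mu_2,v)=(1+\varepsilon)^2$. Define $v_T\ge v$ by
$$d_T:=\mathrm{kl}(\mu_2,v_T)=\frac{\Gamma_T}{(1+\varepsilon)sL}.$$
Let $x=(\mu_1+v)/2$. The derivatives of $y\mapsto\mathrm{kl}(x,y)$ and $y\mapsto\mathrm{kl}(\mu_2,y)$ have ratio $(y-x)/(y-\mu_2)$, which is bounded away from zero for $y\ge v$. Thus $\mathrm{kl}(x,v_T)\ge cd_T$. For $n=\lfloor T/2\rfloor$ and $T$ large we have $cnd_T>\Gamma_T\ge g_T(n)$. Hence $U_{1,n}<v_T$ with probability tending to one.

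By convexity, $\theta(v_T)-\theta(\mu_2)=O(d_T)$. The maxima over $k\le sL$ of $k\,\mathrm{kl}_+(\hat\mu_{2,k},\mu_2)$ and of $k(\mu_2-\hat\mu_{2,k})_+$ are $o(L)$ in probability. This follows from (4) with a union bound for the first, and from Kolmogorov's inequality for the second. By (2),
$$\max_{k\le sL}k\,\mathrm{kl}_+(\hat\mu_{2,k},v_T)\le\Gamma_T\Big(\frac1{1+\varepsilon}+o_{\mathbb P}(1)\Big).$$
With probability tending to one, we thus have $U_{2,k}\ge v_T$ for all $k\le sL$. By (⋆), either $N_1(T)\le T/2$ or $N_2(T)>sL$. This again contradicts (10).

**Step 4: Making (N) explicit.** Assume (L). For an arm with mean $\mu>v$, (3) and (4) give
$$\mathbb P_\mu(U_n<v)\le e^{-g_T(n)-n\,\mathrm{kl}(v,\mu)}, \tag{11}$$
so (S) implies (N) in every family. Moreover, for all $s,\varepsilon>0$,
$$\sum_{n\ge sL}e^{-g_T(n)-\varepsilon n}=o(1/T). \tag{12}$$
Indeed, the terms with $n\le2L/\varepsilon$ sum to at most $T^{-1-\varepsilon s+o(1)}$ by (L), and the others sum to $O(T^{-2})$.

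*Atom at the minimum $x_0$.* A dip at $n$ requires $n\,\mathrm{kl}(x_0,v)>g_T(n)$, and $\mathrm{kl}(x_0,v)$ is finite. For large $T$, this excludes all $n\le L/(2\,\mathrm{kl}(x_0,v))$. Then (11) and (12) give (N).

*Gaussian rewards with variance $\sigma^2$.* With $u=(\mu-v)/(\sigma\sqrt2)$ and $\bar\Phi$ the standard normal tail,
$$\mathbb P_\mu(U_n<v)=\bar\Phi\Big(\sqrt2\big(\sqrt{g_T(n)}+u\sqrt n\big)\Big).$$
Under (G), for large $T$ this is at most $e^{-L-u^2n/4}$ for every $n$, and (N) follows. If (G) fails, there are $u>0$ and integers $n_T$ with $\sqrt{g_T(n_T)}\le\sqrt L-2u\sqrt{n_T}$ along a subsequence. Then $p_T\ge\bar\Phi\big(\sqrt2(\sqrt L-u)\big)\ge ce^{2u\sqrt L}/(T\sqrt L)$, and (N) fails.

*Exponentially distributed rewards.* Here $\mathrm{kl}(x,v)=x/v-1-\log(x/v)$, so $U_n<v$ whenever $\hat\mu_n\le z:=ve^{-1-g_T(n)/n}$. Under $\mathbb P_\mu$, this event is as likely as a Poisson variable with mean $nz/\mu$ being at least $n$. Since $n!\le e\sqrt n(n/e)^n$,
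$$p_T(\mu,v)\ge e^{-nz/\mu}\frac{(nz/\mu)^n}{n!}\ge\frac{e^{-g_T(n)}}{e\sqrt n}\Big(\frac v\mu\Big)^ne^{-nz/\mu}.$$
Given $\varepsilon>0$, take $v/\mu=e^{-\varepsilon/4}$. By (L), for $s$ small and $T$ large, $z/\mu\le\varepsilon/4$ for all $n\le sL$. Hence
$$\sum_{n\le sL}e^{-g_T(n)-\varepsilon n}\le p_T(\mu,v)\sum_{n\ge1}e\sqrt n\,e^{-\varepsilon n/2}.$$
With (12), this shows that (N) implies (S), which completes the proof of Theorem 2. ∎

**Proof of Corollary 3.** Condition (7) gives $A(g)+B(g)=O(\sqrt{KT})$ directly. Conversely, let $x\ge1$ be an integer, let $n\ge\max(1,G(x))$ be an integer, and take $T=Knx$. Then
$$A(g)\ge\sqrt{KT}\,\sqrt{x/2}\;e^{-G(x)},\qquad B(g)\ge\sqrt{KT}\,\sqrt{G(x)/x}.$$
By Theorem 1, minimax optimality forces (7) at integers, and hence on $[1,\infty)$ by monotonicity. Under the strengthened lower bound we have $e^{-G(H/n_1)}=O(H^{-1/2})$, so the additional term of Theorem 1 is $O(\sqrt{KT})$. This proves the first two claims.

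The points $x_T=T/(K\lceil sL\rceil)$ satisfy $\log x_T\sim L$ and $x_{T+1}/x_T\to1$. By monotonicity, (L) is therefore equivalent to $G(x)\sim\log x$. This implies the strengthened form of (7). ∎

## 6. Proof of Theorem 4

The hard model is patterned on the example of Lattimore (2018) for MOSS. The proof uses only the fact that the index of an arm is a function of its own rewards. Gore and Kalyanakrishnan (2026) study a different limitation of such indices, which arises when they have no access to time.

**Step 1: A pair of arms.** Let $\Delta=8M/\sqrt H$. The assumption on $T$ ensures that $2\Delta\le\mu^+-\mu^-$. Give arm 1 the mean $\mu^+-\Delta$ and all other arms the mean $\mu^+-2\Delta$. The regret is at most $M\sqrt{KT}=\Delta T/8$. Hence $\mathbb E[T-N_1(T)]\le T/8$, and some arm $a\ne1$ has $\mathbb E[N_a(T)]\le H/4$. By Markov's inequality,
$$\mathbb P\big(N_1(T)\ge T/2,\ N_a(T)\le H\big)\ge1/2.$$

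Consider the endless run of the policy on arms 1 and $a$ alone, with the same $g$ and the same rewards. Whatever the other arms are, the draws of these two arms in the $K$-armed run form an initial segment of this two-armed run. Let $E$ be the event that, in the two-armed run, arm 1 is drawn $\lceil T/2\rceil$ times before arm $a$ is drawn $\lfloor H\rfloor+1$ times. Then $\mathbb P(E)\ge1/2$. Moreover, $E$ depends only on the rewards of arm 1 and on the first $\lfloor H\rfloor$ rewards of arm $a$.

**Step 2: Change of model.** Keep arm 1, raise the mean of arm $a$ to $\mu^+$, and lower all other means to $\mu^-$. Call the new law $\mathbb P'$. On the variables that determine $E$, the divergence from $\mathbb P$ to $\mathbb P'$ is at most $CH\Delta^2\le CM^2$. The data-processing inequality gives
$$\tfrac12\log\big(1/\mathbb P'(E)\big)-\log2\le CM^2.$$
On $E$, either $N_1(T)\ge T/2$ or $N_a(T)\le H\le T/2$. In both cases at least $T/2$ draws have a gap of at least $\Delta$. The regret in the new model is therefore at least $\frac12\Delta T\,\mathbb P'(E)\ge e^{-CM^2}\sqrt{KT}$.

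**Conclusion of the proof.** For $T=K^3$, a sub-UCB strategy has regret $O(K\log K)$ on this model, while $\sqrt{KT}=K^2$. Hence $M\ge c\sqrt{\log K}$ for large $K$. If the assumption $T\ge CM^2K$ fails, then $M\ge cK$ anyway.

Now let $g(n)=2\log_+(T/n)$. Theorem 1 gives $\mathcal R\le C\sqrt{KT\log K}$. Applying (3) and (4) on the blocks $(m/2,m]$ with $m=2^j$ gives, for $\mu-u<\mu$ in $J$,
$$p(\mu,\mu-u)\le\sum_m\frac mT\,e^{-cu^2m}\le\frac C{Tu^2}.$$
In the decomposition of Section 4, arm $a$ thus has on average at most $Tp(\mu^\star,v_a)\le C/\Delta_a^2$ draws of the first type. It has on average at most $C\log(T)/\Delta_a^2$ draws of the other two types. The policy is therefore sub-UCB. ∎

## 7. Conclusion and Perspectives

Once the exploration function depends on $T/(Kn)$ only, minimax optimality is the weaker of the two criteria. It allows any growth between $\frac12\log x$ and $x$, whereas asymptotic optimality requires $G(x)\sim\log x$. By Theorem 4, being sub-UCB as well requires an index that uses more than the arm's own rewards and the numbers $K$ and $T$. The index of Lattimore (2018), for instance, uses the numbers of draws of the other arms.

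For families that are neither Gaussian nor have an isolated minimum, our necessary and sufficient conditions for minimax optimality differ by $\frac12\log\log x$. The difference comes only from the first $O(\log(T/K))$ observations of an arm, and we have not closed it. We have not made the constants explicit. Theorems 1 and 2 also leave open the case of functions that are not monotone or that change with the current round.

## Appendix A. Some Technical Lemmas

The order $\sqrt\gamma\,e^{-\gamma}$ for the probability that a generalized likelihood ratio crosses the level $\gamma$ on a dyadic block is classical (Woodroofe, 1978). So is the use of several tilted martingales for boundaries of this kind (Lai, 1988). We need versions that are uniform in $g$ and in the gap, and we prove them here.

Fix $\varepsilon_0\in(0,1]$ smaller than $\min_{v\in J}\mathrm{kl}(v-r,v)$. If $v\in J$ and $0\le\gamma\le\varepsilon_0n$, the solution $z\le v$ of $n\,\mathrm{kl}(z,v)=\gamma$ lies in $J'$, and $v-z\asymp\sqrt{\gamma/n}$.

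**Lemma 5.** *Let $g$ be nonincreasing, and let $\ell\ge0$ satisfy $e^{-g(n)}\le e^{-\ell}\sqrt{n+g(n)}$ for all $n$. Let $n_0=\lceil(1+\ell)/\varepsilon_0\rceil$. For $v<\mu$ in $J$ and $u=\mu-v$:*

*(a) if the family is Gaussian or has an isolated minimum, $p(\mu,v)\le Ce^{-\ell}/u$;*

*(b) in every family, $p(\mu,v)\le Ce^{-\ell}/u+\min\big(1/4,\,Ce^{-g(n_0)}/u\big)$.*

**Proof.** Since $u\le\mu^+-\mu^-$, both claims are trivial for bounded $\ell$. We may therefore assume that $\ell$ exceeds a large constant. Distinguishing the cases $g(n)\ge\ell$ and $g(n)<\ell$ shows that
$$g(n)\ge\underline g(n):=\big(\ell-\tfrac12\log(n+\ell)\big)_+.$$

*Two bounds on a block.* Let $E=\{\exists n\in[m',m]:n\,\mathrm{kl}_+(\hat\mu_n,v)>\gamma\}$. At the first such $n$, either $\hat\mu_n\in J'$ or $v-\hat\mu_n\ge r$. In both cases $n(v-\hat\mu_n)\ge c\sqrt{n\min(n,\gamma)}$. Changing the measure at this stopping time by (3) gives
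$$\mathbb P_\mu(E)\le\mathbb P_v(E)\exp\Big(-cu\sqrt{m'\min(m',\gamma)}-cu^2m'\Big). \tag{13}$$

For each $n\in[m',m]$ at which a crossing is possible, let $z_n\le v$ solve $n\,\mathrm{kl}(z_n,v)=\gamma$. Let $\mathcal X$ be a finite set of means, all at most $v$, such that each $z_n$ satisfies $m\,\mathrm{kl}(z_n,x)\le1$ for some $x\in\mathcal X$. The likelihood ratio of $\mathbb P_x$ to $\mathbb P_v$ is nonincreasing in $\hat\mu_n$. By (3), it is at least $e^{\gamma-1}$ when $\hat\mu_n\le z_n$. Doob's maximal inequality yields
$$\mathbb P_v(E)\le|\mathcal X|\,e^{1-\gamma}. \tag{14}$$

*Dips after $n_0$.* For $j\ge0$, let $m_j=2^jn_0$, $\gamma_j=\underline g(m_j)$ and $x_j=u\sqrt{m_j(1+\gamma_j)}$. For $j\ge1$, consider the block $(m_{j-1},m_j]$ with the level $\gamma_j\le\ell\le\varepsilon_0m_{j-1}$. The points $z_n$ lie in $J'$, within $C\sqrt{\gamma_j/m_j}$ of $v$. A grid of mesh $c/\sqrt{m_j}$ thus gives $|\mathcal X|\le C\sqrt{1+\gamma_j}$.

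We also have $e^{-\gamma_j}\le e^{-\ell}\sqrt{2m_j}$ and $u^2m_j\ge u\sqrt{m_j}-1$. By (13) and (14), the probability of a dip in the block is at most
$$C\,\frac{e^{-\ell}}u\,x_je^{-cx_j}.$$
Since $\gamma_j-\gamma_{j+1}\le1/2$, we have $x_{j+1}\ge\sqrt{4/3}\,x_j$. The sum over $j$ is therefore at most $Ce^{-\ell}/u$.

*Dips up to $n_0$.* Let $P_0$ be their probability. As $\ell$ is large, $\gamma_0\asymp n_0\asymp\ell$ and $e^{-\gamma_0}\le C\sqrt\ell\,e^{-\ell}$. Apply (4) and (13) to each $n\le n_0$, with $\gamma=g(n_0)\ge\gamma_0$. This gives
$$P_0\le\sum_{n\le n_0}e^{-g(n_0)-cun}\le\min(n_0,C/u)\,e^{-g(n_0)}.$$
For large $\ell$ we have $n_0e^{-\gamma_0}\le1/4$, which proves (b).

For Gaussian rewards with variance $\sigma^2$, Mills' inequality gives
$$P_0\le\sum_{n\le n_0}\bar\Phi\Big(\sqrt{2\gamma_0}+\frac{u\sqrt n}\sigma\Big)\le\sum_{n\le n_0}\frac{e^{-\gamma_0-u\sqrt{2n\gamma_0}/\sigma}}{\sqrt{\gamma_0}}\le\frac{Ce^{-\gamma_0}\sqrt{n_0}}{u\gamma_0}\le\frac{Ce^{-\ell}}u.$$

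If the family has an isolated minimum, translate it so that the support contains $0$ and lies in $\{0\}\cup[h,\infty)$, with $h>0$. For $t\le\theta(\mu^+)$,
$$b''(t)\le\rho(\{0\})^{-1}\int y^2e^{ty}\,d\rho(y)\le Ce^{ht}.$$
Put $\omega(x)=e^{h\theta(x)/2}$. For $z\le x\le v$ in $I$, Taylor's formula gives
$$\mathrm{kl}(z,x)=\int_{\theta(z)}^{\theta(x)}(\theta(x)-t)\,b''(t)\,dt\le C\omega(x)^2\min\big(1,\theta(x)-\theta(z)\big)^2\le C\big(\omega(x)-\omega(z)\big)^2.$$
On the block $[1,n_0]$, we may thus use in (14) a grid of at most $C\sqrt{n_0}$ points, equally spaced in $\omega$ and containing $v$. Moreover $\mathrm{kl}_+(\cdot,v)\le\mathrm{kl}(0,v)\le C$, so crossing the level $\gamma_0$ requires $n\ge c\ell$. By (13) and (14),
$$P_0\le C\sqrt\ell\,e^{-\gamma_0}e^{-cu\ell}\le Ce^{-\ell}\,\ell e^{-cu\ell}\le Ce^{-\ell}/u.$$
This proves (a). ∎

**Lemma 6.** *Let $v=\mu^-$. There is a constant $C_1\ge1$ such that, for every $\kappa>0$, some $c_\kappa>0$ has the following property. If $\gamma\ge1$, $m\ge C_1\gamma$ is an integer, and $\mu\in J$ satisfies $\mu-v\le2\kappa/\sqrt{m\gamma}$, then*
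$$\mathbb P_\mu\big(\exists n\in[m,2m]:\ n\,\mathrm{kl}_+(\hat\mu_n,v)>\gamma\big)\ge c_\kappa\sqrt\gamma\,e^{-\gamma}.$$

**Proof.** We count the visits to a thin strip just beyond the boundary. Take $C_1\ge1/\varepsilon_0$. Put $\eta=\sqrt{\gamma/m}\le1$, $S_n=n(v-\hat\mu_n)$ and $\varphi(\lambda)=\log\mathbb E_v[e^{\lambda S_1}]$. For real $n\in[m,2m]$, let $y_n>0$ solve $n\,\mathrm{kl}(v-y_n,v)=\gamma$. Set $s_n=ny_n$ and $\lambda_n=\theta(v)-\theta(v-y_n)$.

By (5), $y_n\asymp\lambda_n\asymp\eta$ and $\varphi(\lambda_n)=\mathrm{kl}(v,v-y_n)\asymp\eta^2$. Differentiating the equation that defines $y_n$ gives
$$\frac{ds_n}{dn}=\frac{\varphi(\lambda_n)}{\lambda_n}\ge c_1\eta$$
for some constant $c_1>0$. For integer $n$, the event $D_n=\{s_n<S_n\le s_n+1/\eta\}$ implies a crossing at $n$.

Under $\mathbb P_{v-y_n}$, the sum $S_n$ has mean $s_n$ and variance of order $m$. The Berry–Esseen theorem, whose constants are uniform over $J'$, gives
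$$\mathbb P_{v-y_n}(D_n)\ge\frac c{\sqrt\gamma}-\frac C{\sqrt m}\ge\frac c{2\sqrt\gamma}$$
once $C_1$ is large. On $D_n$, the likelihood ratio of $\mathbb P_v$ to $\mathbb P_{v-y_n}$ equals $e^{-\gamma-\lambda_n(S_n-s_n)}\ge ce^{-\gamma}$. Hence
$$\sum_{n=m}^{2m}\mathbb P_v(D_n)\ge c\,m\,e^{-\gamma}/\sqrt\gamma. \tag{15}$$

On $D_n\cap D_{n+k}$ we have $S_{n+k}-S_n\ge c_1\eta k-1/\eta$. Choose a constant $c_2>0$ so small that $\varphi(c_2\eta)\le c_1c_2\eta^2/2$. By Chernoff's inequality, such an increment has $\mathbb P_v$-probability at most $e^{c_2-c_1c_2\eta^2k/2}$. These bounds sum over $k\ge0$ to at most $C/\eta^2=Cm/\gamma$.

Let $\tau$ be the first $n\in[m,2m]$ at which $D_n$ occurs, with $\tau=\infty$ if there is none. By the strong Markov property, the left-hand side of (15) is at most $\mathbb P_v(\tau<\infty)\,Cm/\gamma$. Thus $\mathbb P_v(\tau<\infty)\ge c\sqrt\gamma\,e^{-\gamma}$.

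Finally, on $\{\tau<\infty\}$ we have $S_\tau\le C\sqrt{m\gamma}$ and $\tau\le2m$. By (3) and (5), the likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_v$ at time $\tau$ is at least $e^{-C\kappa-C\kappa^2}$. ∎
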